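# Infinitely deep neural networks as rank penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network of width $D$, with tanh activation and Gaussian parameters of variance proportional to $1/L$, converges to a diffusion as its depth $L$ grows. The output of this diffusion is affine in the input, so the limit does not say which nonlinear functions the network prefers. We show that the prior counts linear features. If a function depends on $r$ such features through a non-algebraic link, its small neighbourhoods have prior mass $\exp\{-(r+o(1))\,cD\log^2L\}$, for an explicit constant $c$. This covers every shallow tanh network and every trigonometric polynomial. Conditionally on a good fit, and under the posterior, the hidden layers amplify exactly the $r$ relevant directions. The law cannot be seen on any fixed finite set of inputs, and its proof combines stochastic flows with semialgebraic geometry.

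## 1 Introduction

Limits of random neural networks are useful because they tell us which functions a network prefers. At large width the limit is a Gaussian process (Neal, 1996), and the preference is a Hilbert norm. At large depth, Peluchetti and Favaro (2020) proved that residual networks (ResNets) with shrinking parameters converge to diffusions, and studied the resulting priors on functions. In their main example, with tanh activation, the limiting equation is linear and the output is affine in the input. Peluchetti and Favaro (2021) found the same collapse when the width also grows.

At finite depth the network is nonlinear. Once the data rule out affine functions, the posterior therefore lives on an event that the diffusion limit does not see. We determine the probability of such events and the structure of the network on them. The relevant scale is
$$\lambda=\frac{D\log^2L}{8\sigma_w^2T},$$
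where $\sigma_w^2T/(DL)$ is the variance of a weight. For a target that depends on $r$ linear features, under a condition on the link, we prove that:

i) its small neighbourhoods have prior mass $e^{-(r+o(1))\lambda}$, in every $L^p$ norm;

ii) given a good fit, the Jacobian of layer $tL$ has $r$ singular values $L^{t/2+o(1)}$, aligned with the features, while the others are at most $L^{o(1)}$;

iii) with a large multiple of $\lambda$ observations, the posterior has this structure, and its log-evidence relative to the truth is $-(r+o(1))\lambda$.

The closest earlier results are those of Jacot (2023) and Boix-Adsera (2025). They bound the minimal parameter norm of a very deep network between two notions of rank, both of which are at most one for scalar outputs. Our results concern probabilities, are exact, and distinguish scalar functions.

Section 2 introduces the target functions, Section 3 states the results and Section 4 discusses them. Proofs and further related work are in the appendices.

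*Notation*: $|\cdot|$ is the Euclidean norm of a vector, the Frobenius norm of a matrix, or the Lebesgue measure of a set; $\nabla^j$ is the $j$-th derivative and $\|\cdot\|$ the operator norm; $\mathcal Z=[0,1]^d$ and $\|\cdot\|_p$ is the norm of $L^p(\mathcal Z)$; $1_r\in\mathbb R^d$ has $r$ ones followed by zeros; $C$ denotes constants independent of $L$.

## 2 Preliminaries

A semialgebraic set has *complexity* at most $N$ if it is described by at most $N$ polynomial equalities and inequalities of degree at most $N$, with arbitrary coefficients. The complexity of a map is that of its graph. A *curve* is a semialgebraic set of dimension at most one. It is a finite union of points and of analytic arcs whose coordinates are algebraic functions.

We use the following standard facts (Bochnak et al., 1998). In each of them, the number and complexity of the objects produced are bounded in terms of the dimension and the initial complexity.

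- Boolean operations, images, inverses and derivatives preserve semialgebraicity.
- A semialgebraic set splits into cells that meet the lines parallel to a prescribed axis in intervals.
- Semialgebraic surjections have semialgebraic sections.
- Semialgebraic functions of one variable are piecewise $C^1$ and monotone.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

**Definition 2.1.** For $1\le r\le d$, an *$r$-index function* on $\mathcal Z$ has the form
$$f(z)=g(Uz)+g_0(z),$$
where $U\in\mathbb R^{r\times d}$ has orthonormal rows, $g_0$ is affine and the *link* $g$ is continuous on $U\mathcal Z$. The link is *transcendental* if, after a Lebesgue-null set is removed from its domain, its graph meets every curve in a set of zero length.

**Proposition 2.1.** *Let $g=p/q$ be real-valued, where $p$ and $q$ are finite linear combinations of functions $e^{a\cdot u}$ with $a\in\mathbb C^r$, and $q$ has no zero in $\mathbb R^r$. If no directional derivative of $g$ vanishes identically, then $g$ is transcendental.*

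## 3 Residual network large deviations

### 3.1 Parameter distribution and activation function

We take the fully i.i.d. ResNet of Peluchetti and Favaro (2020), with the input and output layers of their Section 4.3:
$$x_0=W_Iz,\qquad x_l=x_{l-1}+\phi(A_lx_{l-1}+a_l),\qquad f_L(z)=\langle w,x_L\rangle .$$

**Assumption 3.1 (Parameters).** The width $D>d$ and the constants $\sigma_w,\sigma_b,T>0$ are fixed. Under the prior $\Pi$, all entries are independent centred Gaussians. Their variance is $1$ for $W_I$ and $w$, $\sigma_w^2T/(DL)$ for $A_l$, and $\sigma_b^2T/L$ for $a_l$.

**Assumption 3.2 (Activation).** The function $\phi$ is odd and smooth, and it and each of its derivatives are bounded. Moreover $|\phi'|\le\phi'(0)=1$, and $\phi^{(k)}(0)\ne0$ for every odd $k$.

Examples are $\tanh$, $\arctan$ and $\sin$. Both assumptions hold throughout.

### 3.2 The rank law

For a target $f$, let $\mathrm{Fit}_\varepsilon=\{z\in\mathcal Z:|f_L(z)-f(z)|\le\varepsilon\}$.

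**Theorem 3.1.** *Let $f$ be an $r$-index function.*

*(i) For every $\varepsilon>0$,*
$$\liminf_{L\to\infty}\lambda^{-1}\log\Pi(\|f_L-f\|_\infty\le\varepsilon)\ge-r.$$

*(ii) If the link is transcendental, then for every $\delta>0$ there is $\varepsilon>0$ such that*
$$\limsup_{L\to\infty}\lambda^{-1}\log\Pi(|\mathrm{Fit}_\varepsilon|\ge\delta)\le-r+\delta .$$

*Consequently, for a transcendental link and $1\le p\le\infty$,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{L\to\infty}\lambda^{-1}\log\Pi(\|f_L-f\|_p\le\varepsilon)=-r,\tag{1}$$
*and the same holds with $\liminf$.*

**Corollary 3.1.** *Let $f$ be a nonconstant trigonometric polynomial, or a nonconstant finite sum $\sum_jc_j\tanh(\langle v_j,z\rangle+b_j)$. Then (1) holds with $r=\dim\operatorname{span}\{\nabla f(z):z\in\mathcal Z\}$.*

### 3.3 Hidden layers and posterior distribution

Let $J_l(z)=\partial x_l/\partial z$, and fix $t\in(0,1)$. The network is *$\delta$-aligned at $z$* if $J_{\lfloor tL\rfloor}(z)$ has the following properties:

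- its first $r$ singular values lie in $[L^{t/2-\delta},L^{t/2+\delta}]$;
- its other singular values are at most $L^\delta$;
- $|Uv|\le\delta$ for every unit $v$ in the span of its last $d-r$ right singular vectors.

The last property says that the leading singular space is close to the row space of $U$.

**Theorem 3.2.** *Let $f$ be an $r$-index function with transcendental link. For every $\delta>0$ there is $\varepsilon>0$ such that*
$$\limsup_{L\to\infty}\lambda^{-1}\log\Pi\big(|\{z\in\mathrm{Fit}_\varepsilon:\text{not $\delta$-aligned at }z\}|\ge\delta\big)\le-r-\varepsilon .$$

By Theorem 3.1(i), a fit without alignment is therefore exponentially rarer than a fit.

Now observe $Y_i=f(Z_i)+\xi_i$ for $i\le n$. The $Z_i$ are i.i.d. on $\mathcal Z$ with a density bounded away from zero, and the $\xi_i$ are independent standard Gaussians. Let $\mathcal R_n$ be the likelihood ratio of $f_L$ to $f$. The posterior is proportional to $\mathcal R_n\,d\Pi$.

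**Corollary 3.2.** *Let $f$ be as in Theorem 3.2. For every $\delta>0$ there is $\tau_0$ such that, if $L\to\infty$ and $n/\lambda\to\tau\in[\tau_0,\infty)$:*

*(i) with probability tending to one, $\big|\lambda^{-1}\log\int\mathcal R_n\,d\Pi+r\big|\le\delta$;*

*(ii) the posterior mass of the following event tends to one in probability: at all $z$ outside a set of measure $\delta$, the network is $\delta$-aligned and $|f_L(z)-f(z)|\le\delta$.*

### 3.4 Qualitative properties

*Origin of the scale:* the activation is fully nonlinear only on signals of size $\sqrt L$. The logarithmic gain of one direction is approximately Gaussian with variance $\sigma_w^2T/D$, so a gain of $\sqrt L$ costs $\lambda$. The main work is to exclude cheaper strategies, such as amplifying different directions at different depths or inputs.

*Finite sets of inputs:* any values at finitely many inputs are interpolated by a $1$-index function. By Theorem 3.1(i), approximating them costs at most $(1+o(1))\lambda$. For $r\ge2$, the rate in (1) therefore exceeds the rate of every finite-dimensional marginal.

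*Generic links:* for fixed $U$ and $\delta$, the conclusions of Theorems 3.1(ii) and 3.2 are open conditions on $g$ in the uniform norm. The links of Proposition 2.1 are dense. Both theorems thus hold on a dense $G_\delta$ set of links.

*Algebraic links:* some condition on the link is necessary. For an odd polynomial link of degree $k$, the proof of Theorem 3.1(i) gives a cost of at most $(r(1-1/k)^2+o(1))\lambda$ for every $\varepsilon$.

## 4 Discussion

The diffusion limit describes functions with no nonlinear feature. Beyond it, the same prior charges $\lambda$ for each feature, and the posterior acquires exactly the features that the target needs. No sparsity or low-rank structure is built into the parameters.

The results are asymptotic in $\log L$ at fixed width, and we give no quantitative relation between $\varepsilon$ and $\delta$. Corollary 3.2 concerns sample sizes of order $\lambda$. We have not determined the exact rate for algebraic links, or treated non-odd activations and growing width.

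## A Proofs

Put $h=L^{-1/2}$, $M=\log L$, $s=\sigma_w^2T/D$ and $\beta=\sigma_b\sqrt D/\sigma_w$, so that $\lambda=M^2/(8s)$. Let $y_l=h(x_l,\beta)\in\mathbb R^{D+1}$ and $\omega_l=h^{-1}(A_l,a_l/\beta)$. The entries of $\omega_l$ are i.i.d. $\mathcal N(0,s)$, and
$$y_l=y_{l-1}+h\chi(\omega_l,y_{l-1}),\qquad\chi(\omega,y)=(\phi(\omega y),0).$$
The map $\chi$ is odd in each argument. We write $\omega^i$ for the $i$-th row of $\omega$. A *block* is a composition of consecutive layer maps, in the variable $y$.

### A.1 Transcendental links

**Proof of Proposition 2.1.** We use a classical fact, contained in Ax (1971): exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions. To see it, divide a shortest relation by one of its terms and differentiate. This shows that $e^a$ is algebraic for some nonconstant algebraic $a$. That is impossible, since $da$ has a multiple pole, whereas a logarithmic differential has only simple poles.

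Suppose an analytic arc $(u(t),v(t))$ with algebraic coordinates meets the graph in positive length. Then $u$ is nonconstant and $p(u)=v\,q(u)$ identically. Call two frequencies $a,a'$ of $p$ or $q$ equivalent if $(a-a')\cdot u(t)$ is constant. For each class $\mathcal C$, linear independence gives $p_{\mathcal C}(u)=v\,q_{\mathcal C}(u)$, where the subscript denotes the partial sum over $\mathcal C$.

Let $E\subset\mathbb R^r$ be the subspace annihilated by all differences of equivalent frequencies. It contains the increments of $u$, so $E\ne0$. A translation by $x\in E$ multiplies $p_{\mathcal C}$ and $q_{\mathcal C}$ by the same factor. Hence $g(u(t)+x)=v(t)$.

Only finitely many subspaces $E$ can occur. Choose a nonzero $x$ in each. Every such arc then lies over the union of the zero sets of the analytic functions $\partial_xg$, and this union is null. ∎

### A.2 Lower bound

Fix an odd $k\ge3$. Let $\mathfrak g$ be the space of odd polynomial maps $\mathbb R^{D+1}\to\mathbb R^D\times\{0\}$ of degree at most $k$, and let $N=\dim\mathfrak g$. Write $j\Phi$ for the Taylor polynomial of degree $k$ at $0$. For a block, $j\Phi\in\mathrm{id}+\mathfrak g$.

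For a smooth map $b$ from $\mathbb R^{D\times(D+1)}$ to itself, constant outside a compact set, put
$$V_b(y)=\mathbb E[\partial_\omega\chi(\omega,y)\,b(\omega)].$$
Let $F_b$ be the time-one flow of $V_b$. If $b\equiv H$ is constant and $\bar H$ is $H$ with a zero row appended, then
$$V_H(y)=\mathbb E[\phi'(\omega^1y)]\,\bar Hy=(1+O(|y|^2))\bar Hy.$$

**Lemma A.1.** *Suppose $\bar H$ has real eigenvalues. There are $C$ and a neighbourhood $\mathcal U$ of $jF_H$ in $\mathrm{id}+\mathfrak g$ with the following property. Let $\Phi$ be a block of $q=\theta L$ layers, where $\theta\to0$ and $h/\theta\to0$. For large $L$ and every $R\in\mathcal U$,*
$$\Pi\big(|j\Phi-R|\le h,\ \|\Phi\|_{C^{k+1}(|y|\le1)}\le C\big)\ge C^{-1}h^N\exp\Big\{-\frac1\theta\Big(\frac{|H|^2}{2s}+1\Big)\Big\}.$$

*Proof. Step 1: perturbations.* The map $b\mapsto jV_b$ sends compactly supported $b$ onto $\mathfrak g$. Indeed, if a linear functional $\ell$ annihilates its range, then $\omega\mapsto\ell(j\chi(\omega,\cdot))$ has zero gradient, and so vanishes. By Assumption 3.2, $\ell$ then annihilates $(\omega^iy)^\nu e_i$ for every $i\le D$, every row $\omega^i$ and every odd $\nu\le k$. These maps span $\mathfrak g$.

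Choose compactly supported $b_1,\dots,b_N$ whose images form a basis, and set $b_\vartheta=H+\sum_i\vartheta_ib_i$. In the Lie group of invertible elements of $\mathrm{id}+\mathfrak g$,
$$\Gamma(\vartheta):=jF_{b_\vartheta}=\exp(jV_{b_\vartheta}).$$
The operator $\mathrm{ad}(jV_H)$ is triangular with respect to degree. Its eigenvalues are integer combinations of those of $\bar H$, hence real. The differential of $\exp$ at $jV_H$ is therefore invertible. Fix a ball $\Theta$ about $0$ on which $\Gamma$ is a diffeomorphism and, for all $\omega$,
$$\frac{|b_\vartheta|^2}{2s}+|\nabla b_\vartheta|^2\le\frac{|H|^2}{2s}+\frac12.\tag{2}$$

*Step 2: the perturbed block.* Put $\epsilon=h/\theta$. Let $\Phi^\vartheta$ be the block with parameters $\omega_l+\epsilon b_\vartheta(\omega_l)$. Regard its successive states as functions $Y_l(\vartheta,y)$ on $\Theta\times\{|y|<1\}$. We work in an $L^2$ Sobolev space of order high enough to be an algebra embedded in $C^{k+1}$. Composition with any derivative of $\phi$ is bounded and Lipschitz on balls of this space, with constants polynomial in the radius.

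Stop when $Y_l$ is at distance one from the flow of $V_{b_\vartheta}$ at time $l/q$. Until then, since $h\epsilon=1/q$,
$$Y_l-Y_{l-1}=h\chi(\omega_l,Y_{l-1})+\tfrac1q\,\partial_\omega\chi(\omega_l,Y_{l-1})b_\vartheta(\omega_l)+O\big(\tfrac\epsilon q(1+|\omega_l|)^C\big).$$
The first term is centred, and the second has conditional mean $V_{b_\vartheta}(Y_{l-1})/q$. The martingale part has second moment $O(\theta+1/q)$. By Doob's and Gronwall's inequalities, $\Phi^\vartheta(y)\to F_{b_\vartheta}(y)$ in probability, in $C^{k+1}$ jointly in $(\vartheta,y)$.

In particular $\vartheta\mapsto j\Phi^\vartheta$ tends to $\Gamma$ in $C^1$. By the inverse function theorem, with probability tending to one, each $R$ in a fixed neighbourhood $\mathcal U$ equals $j\Phi^{\vartheta_*}$ for some $\vartheta_*\in\Theta/2$. The event $E$ of the lemma then holds for $\Phi^\vartheta$ whenever $|\vartheta-\vartheta_*|\le h/C$.

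*Step 3: change of variables.* For large $L$, the map $\omega\mapsto\omega+\epsilon b_\vartheta(\omega)$ is a diffeomorphism. Thus $\Pi(E)=\mathbb E[1_E(\Phi^\vartheta)Z_\vartheta]$, with a density satisfying
$$\log Z_\vartheta\ge\epsilon\sum_l\Big(\operatorname{div}b_\vartheta-\frac{\langle\omega_l,b_\vartheta\rangle}s\Big)-\epsilon^2\sum_l\Big(\frac{|b_\vartheta|^2}{2s}+|\nabla b_\vartheta|^2\Big).$$
The summands of the first sum are i.i.d., centred and affine in $\vartheta$. The first term is therefore $O_P(\theta^{-1/2})$ uniformly on $\Theta$. The second is controlled by (2), since $q\epsilon^2=1/\theta$. Averaging over $\vartheta\in\Theta$ and using Step 2 proves the bound. ∎

**Proof of Theorem 3.1(i).** Choose $u_0$ so that $U\mathcal Z+u_0$ is disjoint from its negative. By Weierstrass' theorem there is an odd polynomial $Q$, of degree at most some odd $k\ge3$, with $|Q(Uz+u_0)-g(Uz)|\le\varepsilon/2$ on $\mathcal Z$. Fix $c>0$ and $a$ with
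$$\tfrac12-\tfrac1{2k}<a<\tfrac12-\tfrac1{2(k+1)}.$$
Put $\nu=\lceil aM/c\rceil$ and $\rho=he^{c\nu}$. Then $\rho^{k+1}=o(h)$ and $h=o(\rho^k)$. Let $P$ project onto the first $r$ coordinates.

Require $W_I$ to be within $1/L$ of the map $z\mapsto(Uz,g_0(z)-g_0(0),0)$, and $w$ to be within $1/L$ of $e_{r+1}$. Cut the layers into $\nu+2$ blocks of nearly equal length, and require the event of Lemma A.1 in each, as follows:

- In the first block, $Hy=\beta^{-1}y_{D+1}(u_0,g_0(0),0)$ and $R=jF_H$. Here $\bar H$ is nilpotent.
- In the next $\nu$ blocks, $\bar H=cP$ and $R=jF_H$.
- In the last block, $H=0$ and $R(y)=y+hQ(Py/\rho)e_{r+1}$. This $R$ tends to the identity.

On $|y|\le1$, each block differs from its $F_H$, or from $R$ for the last one, by at most $C(h|y|+|y|^{k+1})$. The state after the first block is therefore
$$y^0=h(Uz+u_0,\ g_0(z),\ 0,\ \beta)+o(h),$$
uniformly in $z$.

In the middle blocks, $F_H(y)=(I-P)y+e^c(1+O(|y|^2))Py$. The successive states satisfy
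$$|y^i|\le e^c|y^{i-1}|\big(1+C(h+|y^{i-1}|^2)\big).$$
Since $\sum_{i\le\nu}(h+h^2e^{2ci})\to0$, induction gives $|y^i|\le Che^{ci}$. Summing the errors, $e^{-ci}Py^i$ changes in total by $o(h)$, and $(I-P)y^i$ changes by $O(h\rho+\rho^{k+1})=o(h)$.

Thus $Py^\nu/\rho=Uz+u_0+o(1)$, and after the last block
$$x_{L,r+1}=g_0(z)+Q(Uz+u_0)+o(1).$$
As $|x_L|=O(\sqrt L)$, we obtain $\|f_L-f\|_\infty\le\varepsilon$ for large $L$.

The required events are independent, and $1/\theta\sim aM/c$. Minus the logarithm of their joint probability is at most
$$(1+o(1))M^2\Big(\frac{a^2r}{2s}+\frac{a^2}{c^2}+\frac{aN}{2c}\Big).$$
Since $N$ does not depend on $c$, we may let $c\to\infty$. This leaves $4a^2r\lambda\le r\lambda$. ∎

### A.3 Growth of derivatives

In Sections A.3 and A.5 we replace $W_I$, $w$ and each row of each $\omega_l$ by zero whenever its norm exceeds $M^2$. This changes probabilities by at most $e^{-M^3}$ for large $L$. The rows remain independent and symmetric, with covariance at most $sI$. Since $\phi'$ is even and $|\phi'|\le1$, for every $y$ and every matrix $S$ with rows $S^i$,
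$$\mathbb E\Big(\sum_i\phi'(\omega^iy)\langle\omega^i,S^i\rangle\Big)^2\le s|S|^2.\tag{3}$$

Let $\mathcal F_l$ be generated by $W_I,\omega_1,\dots,\omega_l$. Suppose that $\Delta_l\le hX_l+Ch^2(1+|\omega_l|)^C$, where $X_l$ is odd in $\omega_l$, is bounded in absolute value by $C(1+|\omega_l|)^C$, and has conditional variance at most $v$. If $p$ is a fixed positive multiple of $M$, then
$$\mathbb E[e^{p\Delta_l}\mid\mathcal F_{l-1}]\le\exp\{(v+o(1))p^2/(2L)\}.\tag{4}$$
Indeed, $p$ times the upper bound on $\Delta_l$ tends to zero uniformly and has mean $O(p/L)=o(p^2/L)$. A second-order expansion of the exponential gives (4).

For $k\le l$ define
$$G_{k,l}(z)=I+J_l^\top J_l+\frac1L\sum_{k\le i<l}J_i^\top J_i .$$
Let $\mu(G)$ list the logarithms of the eigenvalues of $G$ in decreasing order, divided by $M$.

**Lemma A.2.** *Fix $t\in(0,1]$ and $\gamma,\eta\ge0$. Let $l=\lfloor tL\rfloor$ and $k\in\{0,l\}$. Uniformly in $z$,*
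$$\Pi\big(\mu_r(G_{k,L})\ge1-\eta,\ |\mu(G_{k,l})-t1_r|\ge\gamma\big)\le e^{-(r+\gamma^2-2r\eta-o(1))\lambda}.$$

*Proof.* Fix $a_1\ge\dots\ge a_d\ge a_{d+1}=0$. Let $E_j(G)$ be the $j$-th elementary symmetric function of the eigenvalues, and put
$$\Psi(G)=\tfrac12\sum_j(a_j-a_{j+1})\log E_j(G)=\tfrac M2\langle a,\mu(G)\rangle+O(1).$$
The function $\log E_j$ is concave on positive definite matrices (Gårding, 1959). If $N_j$ is its gradient, then $G^{1/2}N_jG^{1/2}$ has eigenvalues in $[0,1]$ with sum $j$.

Take $G=G_{k,i}$ and $J=J_i$. Since $J^\top J\le G$, the matrix $S_j=JN_jJ^\top$ satisfies $0\le S_j\le I$ and $\operatorname{Tr}S_j\le j$. Hence $\operatorname{Tr}(S_jS_{j'})\le\min(j,j')$. It follows that $S=\sum_j(a_j-a_{j+1})S_j$ satisfies $|S|^2\le|a|^2$.

The next layer replaces $J$ by $(I+hB)J$, where $B$ is the upper left $D\times D$ part of $\partial_y\chi$. It adds $J^\top\big(h(B+B^\top)+h^2(B^\top B+I)\big)J$ to $G$. By concavity, $\Psi$ increases by at most $h\operatorname{Tr}(SB)+Ch^2(1+|\omega|)^2$. Now (3) and (4), with $p=M/(2s)$, give for $k\le i\le i'$
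$$\mathbb E\big[e^{2\lambda\langle a,\mu(G_{k,i'})-\mu(G_{k,i})\rangle}\mid\mathcal F_i\big]\le e^{\lambda(|a|^2(i'-i)/L+o(1))}.\tag{5}$$

Write $\mu=\mu(G_{k,l})$ and $\mu'=\mu(G_{k,L})$. We have $G_{k,l}\le G_{0,l}$ and $\mu(G_{0,0})=o(1)$. Using (5) with $a$ before layer $l$ and with $1_r$ after it,
$$\mathbb E\,e^{2\lambda\langle a,\mu\rangle+2\lambda\langle1_r,\mu'-\mu\rangle}\le e^{\lambda(t|a|^2+(1-t)r+o(1))}.$$
By Markov's inequality, the event $\{|\mu-ta|\le\kappa,\ \mu'_r\ge1-\eta\}$ has probability at most
$$\exp\{-\lambda(r+t|a-1_r|^2-2r\eta-O(\kappa)-o(1))\}.$$
Also, (5) gives $\Pi(\mu_1>b)\le e^{-(b^2-o(1))\lambda}$, which is negligible for large $b$. Cover the compact set of ordered vectors $\mu\ge0$ with $\mu_1\le b$ and $|\mu-t1_r|\ge\gamma$ by finitely many $\kappa$-balls, with centres $ta$ in that set. At each centre $t|a-1_r|^2\ge\gamma^2$. Let $\kappa\to0$. ∎

In the next lemma it is essential that $m$ does not depend on $K$.

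**Lemma A.3.** *Let $\eta>0$ and $m>4(r+1)/\eta^2$. For every $K$ and large $L$, the following holds outside an event of probability $e^{-(r+1)\lambda}$. Every block $\Phi$ of at most $2L/m$ layers satisfies*
$$\|\nabla^j\Phi(y)\|\le L^{j\eta}\qquad(1\le j\le K,\ |y|\le L).$$

*Proof.* Fix $y$, a unit vector $v$ and a small $\kappa>0$. Let $u_j$ be $\kappa^{j-1}$ times the $j$-th derivative of the current state with respect to $y$ in direction $v$. With $q=(K+1)!$, define $V>0$ by
$$V^{2q}=\sum_{j\le K+1}|u_j|^{2q/j}.$$
Initially $V=1$. By Faà di Bruno's formula, one layer adds $h(\partial_y\chi\,u_j+R_j)$ to $u_j$. Here $R_j$ is odd in $\omega$. Each of its terms contains at least two lower derivatives, so $|R_j|\le C\kappa(1+|\omega|)^{K+1}V^j$.

The function $\log V$ is smooth away from zero, and the dilation $u_j\mapsto V^{-j}u_j$ reduces its Taylor expansion to the case $V=1$. Its increment thus has the form required in (4), with
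$$X=\sum_j\frac{\pi_j}j\langle\hat u_j,\partial_y\chi\,\hat u_j\rangle+O\big(\kappa(1+|\omega|)^{K+1}\big).$$
The $\hat u_j$ are unit vectors, and the weights $\pi_j=|u_j|^{2q/j}/V^{2q}$ sum to one. By (3), the variance of $X$ is at most $2s$ for small $\kappa$.

Put $n_\Phi(y)=\max_{j\le K+1}\|\nabla^j\Phi(y)\|^{1/j}$. By polarization, finitely many directions $v$ control these norms. Hence (4) gives
$$\mathbb E\,n_\Phi(y)^p\le e^{(2s+o(1))p^2/m}.$$
Take $p=\eta mM/(8s)$ and $\varrho=L^{-\eta/2}$. By Markov's inequality and a union bound over at most $L^2$ blocks, all blocks satisfy
$$\int_{|y|\le L+1}(\varrho\,n_\Phi)^p\,dy\le\varrho^{D+1},$$
except with probability $e^{-(\eta^2m/4-o(1))\lambda}$.

On this event, the derivatives of orders $1,\dots,K+1$ of $v\mapsto\Phi(y+\varrho v)$ have bounded $(D+2)$-th moments on the unit ball. Morrey's inequality gives $\|\nabla^j\Phi(y)\|\le C\varrho^{-j}\le L^{j\eta}$ for $j\le K$. ∎

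### A.4 Polynomial decision trees

A *tree* of depth $m$ and degree $N$ computes a function $F$ on $\mathcal Z$ as follows. It reads in turn the integers $\lfloor P_1(z)\rfloor,\dots,\lfloor P_m(z)\rfloor$ and then outputs a polynomial in $z$. Each *test* $P_i$, and the output, is a polynomial of degree at most $N$ that may depend on the integers already read. The coefficients and the number of branches are unrestricted.

A point $z$ is *$\delta$-blind* if some $v$ satisfies $|v|_\infty\le1$, $|Uv|\ge\delta$, and $|\nabla P_i(z)\cdot v|\le1$ for every test met by $z$.

**Lemma A.4.** *Let $f$ be an $r$-index function with transcendental link. For all $m,N$ and $\delta>0$ there is $\varepsilon>0$ such that every tree of depth $m$ and degree $N$ satisfies*
$$\big|\{z\text{ is $\delta$-blind and }|F(z)-f(z)|\le\varepsilon\}\big|\le\delta .$$

*Proof.* Put $\alpha=\delta/(2m+2)$. Below, "bounded" means bounded independently of the tree and of $\varepsilon$.

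*Step 1: two facts.* Let $p$ be a $C^1$ function of bounded complexity on an open subset of $[0,1]^d$, and let $q=\max(1,|\nabla p|_\infty)$.

(a) *Outside a set of any prescribed positive measure, $q$ takes its values in boundedly many dyadic intervals $[\Lambda,2\Lambda)$.*

There is a relation $\sum_kc_kq^k=0$ of bounded degree, with polynomial coefficients $c_k$ not all zero. By Remez' inequality, each nonzero $|c_k|$ is comparable to its supremum $\|c_k\|$ on the cube, outside a set of the prescribed measure. At the remaining points, the two largest terms of the relation are nonzero and comparable. So $q$ is comparable to $(\|c_k\|/\|c_{k'}\|)^{1/(k'-k)}$ for some $k<k'$.

(b) *For $\Lambda\ge1$, the function $\lfloor p\rfloor$ takes at most $C\Lambda$ values on $\{q<2\Lambda\}$.*

The image of this set under $p$ is a union of boundedly many intervals. Choose a section $\zeta$ over it of bounded complexity. Its coordinates lie in $[0,1]$ and have boundedly many monotone pieces, so $\int|\zeta'|\le C$. Since $1=\nabla p\cdot\zeta'\le C\Lambda|\zeta'|$, the image has length at most $C\Lambda$.

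*Step 2: charts.* For $i\le m$ we cover $\mathcal Z$, up to measure $i\alpha$, by open sets $V$ of bounded complexity on which the first $i$ integers read are constant. Each $V$ carries an injective map $\pi_V:V\to[0,1]^d$ and a number $\Lambda_V>0$ such that:

- each component of $\pi_V$ is either a coordinate of $z$, or one of the first $i$ tests minus an integer;
- $|\det\nabla\pi_V|\ge\Lambda_V$ on $V$;
- $\sum_V\Lambda_V^{-1}\le C_i$, with $C_i$ bounded.

Consequently, sets of measure at most $\kappa$ in each chart have preimages of total measure at most $C_i\kappa$.

For $i=0$ take the open cube and the identity. For the induction, apply Step 1 to $p=P_{i+1}\circ\pi_V^{-1}$. In (a), discard measure at most $\alpha/C_i$ in each chart. Split each remaining set $\{\Lambda\le q<2\Lambda\}$ according to $\lfloor p\rfloor$. By (b) this gives at most $C\Lambda$ parts.

If $\Lambda=1$, keep the interior of each part, with the same chart. If $\Lambda>1$, split each part, up to a null set, into boundedly many open cells. We arrange that on each cell some $|\partial_jp|\ge\Lambda$, and that lines parallel to the $j$-th axis meet the cell in intervals. Replacing the $j$-th coordinate by $p-\lfloor p\rfloor$ is then injective, with Jacobian at least $\Lambda$ in absolute value.

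In both cases give the new sets the number $\Lambda\Lambda_V$. The sum of the reciprocals grows by a bounded factor, which completes the induction.

*Step 3: curves near the graph.* Choose a compact $\mathcal K\subset U\mathcal Z$ that avoids the null set of Definition 2.1, with $|\{z:Uz\notin\mathcal K\}|\le\alpha$. Let
$$\mathcal N_\varepsilon=\{u\in\mathcal K\times\mathbb R:|u_{r+1}-g(u_1,\dots,u_r)|\le\varepsilon\}.$$
Let $\theta(\varepsilon)$ be the supremum of the measure of the $j$-th coordinate projection of $\Gamma\cap\mathcal N_\varepsilon$, over $j\le r$ and curves $\Gamma$ of a given complexity. We claim that $\theta(\varepsilon)\to0$ as $\varepsilon\to0$.

Otherwise there are $j$ and curves $\Gamma_n$ for which the projections $E_n$ of $\Gamma_n\cap\mathcal N_{1/n}$ have measure at least $c>0$. For each $i\ne j$, some polynomial $q_{n,i}(u_j,u_i)$ of bounded degree and unit norm vanishes on $\Gamma_n$. Along a subsequence, $q_{n,i}\to q_i\ne0$.

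The set $\limsup E_n$ has measure at least $c$. By compactness, each of its points is the $j$-th coordinate of a point of $\mathcal N_0$ at which all $q_i$ vanish. Remove the finitely many values $u_j$ for which some $q_i(u_j,\cdot)$ vanishes identically. The remaining common zero set has finite fibres over the $j$-th axis, so it is a curve. It meets $\mathcal N_0$ in positive length, a contradiction.

*Step 4: conclusion.* Take a chart with $i=m$ and put $u=U\circ\pi_V^{-1}$. Suppose $z\in V$ is blind with witness $v$. Then $v'=\nabla\pi_V(z)v$ satisfies $|v'|_\infty\le1$ and $|\nabla u\,v'|\ge\delta$. Hence $|\partial_iu_j|\ge\delta/d^2$ at $\pi_V(z)$ for some $i,j$.

Along a line parallel to the $i$-th axis, $(u,(F-g_0)\circ\pi_V^{-1})$ traces a curve of bounded complexity, and $u_j$ has boundedly many monotone pieces. Consider the points of the line where $|\partial_iu_j|\ge\delta/d^2$ and the curve lies in $\mathcal N_\varepsilon$. They have measure at most $C\theta(\varepsilon)/\delta$.

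By Fubini's theorem and Step 2, the set in the lemma has measure at most
$$(m+1)\alpha+CC_m\theta(\varepsilon)/\delta .$$
This is at most $\delta$ for small $\varepsilon$. ∎

### A.5 Upper bounds

**Lemma A.5.** *Let $f$ be as in Lemma A.4, $\eta\in(0,1/8)$ and $\delta\in(0,1)$. There is $\varepsilon>0$ such that, for large $L$ and outside an event of probability $e^{-(r+1)\lambda}$:*

*(a) $J_l^\top J_l\le L^{3\eta}G_{0,L}$ for all $l$ and $z$;*

*(b) for all $z\in\mathrm{Fit}_\varepsilon$ outside a set of measure $\delta$, every unit $v$ with $|Uv|\ge\delta$ satisfies $v^\top G_{0,L}(z)v>L^{1-7\eta}$. In particular $\mu_r(G_{0,L}(z))\ge1-7\eta$.*

*Proof.* Fix $m$ as in Lemma A.3, and then $K>3m+3+1/\eta$. Work on the event of that lemma with $K+1$ derivatives. All states satisfy $|y_l|=O(\sqrt L)$, since $\phi$ is bounded.

(a) We have $|J_lv|\le L^\eta|J_iv|$ whenever $0\le l-i\le L/m$. If $l\ge L/m$, square and average over these $i<l$ to get $|J_lv|^2\le2mL^{2\eta}v^\top G_{0,L}v$. Otherwise take $i=0$ and use $\|W_I\|\le M^2$.

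(b) Split the network into blocks $\Phi_1,\dots,\Phi_m$ ending at layers $l_i=\lfloor iL/m\rfloor$, and put $\varrho=2L^{-2\eta}$. Define $\hat y_0=y_0$ and $\hat y_i=T_i(\hat y_{i-1})$. Here $T_i$ is the Taylor polynomial of degree $K$ of $\Phi_i$ at the grid point $\varrho\lfloor\hat y_{i-1}/\varrho\rfloor$.

Then $F=h^{-1}\langle(w,0),\hat y_m\rangle$ is computed by a tree of depth $m(D+1)$ and degree $K^m$. Its tests are the coordinates of $\hat y_i/\varrho$ for $i<m$.

At $\hat y_{i-1}$, the maps $T_i$ and $\Phi_i$, and also their first derivatives, differ by at most $\kappa=CL^{-(K-1)\eta}$. Let $e_i=|\hat y_i-y_{l_i}|$ and $e_i'=\|\nabla\hat y_i-\nabla y_{l_i}\|$, where we differentiate the polynomial selected by $z$. Then
$$e_i\le L^\eta e_{i-1}+\kappa,\qquad e'_i\le2L^\eta e'_{i-1}+(\kappa+L^{2\eta}e_{i-1})L^{m\eta}.$$
Hence $e_i,e_i'\le CL^{(3m+3-K)\eta}\le1/L$, and $\|F-f_L\|_\infty\le M^2h\to0$.

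Suppose a unit $v$ has $|Uv|\ge\delta$ and $v^\top G_{0,L}(z)v\le L^{1-7\eta}$. By (a), $|\nabla y_{l_i}v|=h|J_{l_i}v|\le L^{-2\eta}$. Thus $|\nabla\hat y_i\,v|\le\varrho$ for every $i$, and $z$ is $\delta$-blind. Lemma A.4 proves (b), with $\varepsilon$ equal to half its tolerance. The bound on $\mu_r$ follows by restricting $v$ to the row space of $U$. ∎

**Proof of Theorem 3.1(ii).** We may assume $\delta<1$. Apply Lemma A.5 with $\delta/2$ and $\eta=\delta/(14r)$. Outside its exceptional event, $|\mathrm{Fit}_\varepsilon|\ge\delta$ implies that $\mu_r(G_{0,L})\ge1-7\eta$ on a set of measure at least $\delta/2$. By Lemma A.2 with $\gamma=0$, Fubini's theorem and Markov's inequality, this has probability at most $e^{-(r-\delta-o(1))\lambda}$.

Finally, $\|f_L-f\|_p\le\varepsilon/2$ implies $|\mathrm{Fit}_\varepsilon|\ge1/2$. Together with part (i), this gives (1). ∎

**Proof of Corollary 3.1.** Let the rows of $U$ be an orthonormal basis of the span of the gradients. Then $f(z)=g(Uz)$ with $g(u)=f(U^\top u)$, and Proposition 2.1 applies to $g$. ∎

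**Proof of Theorem 3.2.** Assume $\delta<1$. Put $l=\lfloor tL\rfloor$, $\gamma=\min(\delta,t,1-t)/4$ and $\eta=\gamma^2/(32r)$. Apply Lemma A.5 with $\delta/4$. Apply Lemma A.2, with $8\eta$ in place of $\eta$, to the three index pairs $(0,L)$, $(0,l)$ and $(l,l)$.

By Fubini's theorem and Markov's inequality, each of these three events occurs on a set of inputs of measure less than $\delta/4$, except with probability $e^{-(r+\gamma^2/2-o(1))\lambda}$. Take $z\in\mathrm{Fit}_\varepsilon$ outside the four exceptional sets of inputs.

We have $\mu_r(G_{0,L})\ge1-7\eta$. The first two pairs give
$$|\mu(G_{0,L})-1_r|<\gamma,\qquad|\mu(G_{0,l})-t1_r|<\gamma .$$
Now $G_{0,L}\le G_{l,L}+G_{0,l}$ and $\|G_{0,l}\|\le L^{t+\gamma}=o(L^{1-7\eta})$. By Weyl's inequality, $\mu_r(G_{l,L})\ge1-8\eta$. The third pair then gives $|\mu(I+J_l^\top J_l)-t1_r|<\gamma$, which proves the bounds on the singular values.

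Let $E$ be the span of the last $d-r$ eigenvectors of $G_{0,L}$. A unit $v\in E$ has $v^\top G_{0,L}v\le L^\gamma$. By Lemma A.5,
$$|Uv|<\delta/4,\qquad|J_lv|^2\le L^{\gamma+3\eta}=o(L^{t-\gamma}).$$
So the component of $v$ along the first $r$ right singular vectors of $J_l$ is $o(1)$. Since the dimensions agree, $E$ is within $o(1)$ of the span of the last $d-r$ right singular vectors. The network is therefore $\delta$-aligned at $z$. It remains to decrease $\varepsilon$ below $\gamma^2/2$. ∎

### A.6 The posterior

**Proof of Corollary 3.2.** On $\{\|f_L-f\|_\infty\le\varepsilon'\}$ we have $\log\mathcal R_n\ge-\varepsilon'\sum_i|\xi_i|-n\varepsilon'^2/2$. Since $\varepsilon'$ is arbitrary and $n=O(\lambda)$, Theorem 3.1(i) gives
$$\int\mathcal R_n\,d\Pi\ge e^{-(r+o_P(1))\lambda}.\tag{6}$$
For any set $B$ of parameters that does not depend on the data, $\mathbb E\int_B\mathcal R_n\,d\Pi=\Pi(B)$. Hence
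$$\int_B\mathcal R_n\,d\Pi=O_P(\Pi(B)).\tag{7}$$

Assume $\delta<1$, and choose $\varepsilon\le\delta$ for which Theorems 3.1(ii) and 3.2 hold with $\delta/2$. Let $A=\{|\mathrm{Fit}_\varepsilon|<1-\delta/2\}$ and
$$S=\frac1n\sum_ie^{-(Y_i-f(Z_i))^2/2}.$$
Under the regression function $f$, the mean of $S$ is $2^{-1/2}$. Under $f_L$ it is $2^{-1/2}\,\mathbb E\,e^{-(f_L-f)^2(Z_1)/4}$. On $A$ this is at most $2^{-1/2}-2\kappa$, for some $\kappa>0$ independent of $L$ and $\tau$. Hoeffding's inequality yields
$$\mathbb E\Big[1\{S>2^{-1/2}-\kappa\}\int_A\mathcal R_n\,d\Pi\Big]\le e^{-2\kappa^2n}.$$
The indicator equals one with probability tending to one. With $\tau_0=(r+1)/(2\kappa^2)$, the contribution of $A$ is thus negligible against (6).

Theorem 3.1(ii) and (7) bound the contribution of $A^c$ by $e^{-(r-\delta/2-o_P(1))\lambda}$, which proves (i). By Theorem 3.2, (6) and (7), the posterior gives vanishing mass to the event that alignment fails on a subset of $\mathrm{Fit}_\varepsilon$ of measure at least $\delta/2$. This proves (ii). ∎

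## B Related work

Boix-Adsera (2025) obtains a squared logarithm in the minimal-norm cost of infinite-depth ResNets, by rescaling through many layers. The amplification in Section A.2 is a probabilistic counterpart of that idea. Log-normal gains in deep random networks are studied by Hanin and Nica (2020).

Large deviations in the width are developed by Macci et al. (2026), and are related to feature learning by Papagiannouli et al. (2026). Those rate functions are given by variational problems over kernels. Hanin and Jiang (2026) analyse Bayesian inference in deep nonlinear networks to first order in an effective depth.

Several of our tools adapt known ideas. The finite-dimensional perturbation in Lemma A.1 follows the approach of Ben Arous and Léandre (1991) to positivity of densities. The charts of Lemma A.4 are in the spirit of the reparametrization and quantitative Sard theorems in Yomdin and Comte (2004). For analytic links, Definition 2.1 holds when the algebraic part of the graph, in the sense of Pila and Wilkie (2006), lies over a null set.
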